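# Testing Shapes in Arbitrary Position

Claude

*Autonomous unpublished manuscript*

**Abstract**

A test set for a model is a finite set of points whose inside/outside labels certify that an unknown object from a given class is close to the model. We study the case where the model is a bounded semialgebraic solid in three dimensions and the unknown object is promised to be a copy of it, with arbitrary position, orientation and scale. The number of test points needed stays bounded as the error tends to zero, and we characterize it for every such model up to absolute constant factors: all of the difficulty comes from rotations of finite order about a single axis. For a polyhedron with $n$ faces, $\log_2 n+O(1)$ points suffice, and this is sharp. If the vertices have rational coordinates, an absolute constant number of points suffices, however many faces there are. A constant number also suffices for curved solids bounded by surfaces of fixed degree with rational coefficients. Probes are assumed exact, and these constants are very large. We also show that in any semialgebraic class of solids, all objects outside a subclass of lower dimension can be tested with a bounded number of points.

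Keywords: Testing, probing, teaching, heights

## 1 Introduction

Before a machine works on a part, it must confirm that the part lies where the drawing says it does. Suppose that the part may have been turned or shifted in any way, or made at the wrong scale, and that the machine can only ask whether given points are inside it. A few points near the surface will detect small displacements. Large displacements are harder. A complicated part may have thousands of placements that agree with the correct one on much of its surface, and the same few points must reject all of them.

Testing with point probes was developed by Romanik and Smith [RS94]; see [Rom95] for a survey. Romanik and Salzberg [RS95] studied axis-parallel shapes, and Arkin et al. [ABM+97] studied polygons, with extensions to higher dimensions. Their test sets have size linear in the complexity of the model, and they guard against all objects of the same complexity. The paper [RS95] raises three further directions: parts that are not aligned with the axes, parts that differ in scale, and curved surfaces. We treat the three together, for the problem of verifying a placement. Finding an unknown placement from contact data is a different problem [GL84]. So is grasping, where a constant number of contacts excludes small motions only [MSS87].

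Testing is also related to teaching [GK95]. The copies of a polyhedron with $n$ faces have VC dimension $O(\log n)$ [GJ95]. Hence every finite family of copies has a member that is identified by $O(\log^2 n)$ points [HWLW17]; the quadratic loss cannot be avoided for general classes [HS26]. Bays, Kaplan and Simon [BKS21] extend bounds of this kind to infinite classes, but the concept they obtain may be only a limit of members of the class. The closest precedent for our logarithmic bound is Vishkin's deterministic sampling [Vis91], which distinguishes a string from its shifts by repeated halving.

In this paper we show that testing a semialgebraic solid in $E^3$ against all similar copies costs the same, up to absolute constant factors, as distinguishing it from its images under the worst finite cyclic group of rotations (Theorem 3). For polyhedra with $n$ faces the worst case is $\log_2 n\pm O(1)$ (Theorems 3 and 4). The hard examples necessarily have irrational coordinates: **every polyhedron with rational vertices can be tested against all its similar copies with an absolute constant number of points.** This covers every polyhedron stored with floating-point coordinates.

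The proof has two parts. Section 3 reduces testing to a finite problem, for almost every object of any semialgebraic class of solids. Section 4 solves the finite problem for rotations, using heights of algebraic numbers.

## 2 Testability

A *solid* is a nonempty bounded semialgebraic subset of $E^d$ that is the closure of its interior. Distinct solids differ on an open set. As in [RS95], a solid $p$ is *consistent* with a model $q$ on a finite set $T$ if $p\cap T=q\cap T$, and its *error* is the volume of $p\triangle q$.

**Definition.** A model $q$ is *$m$-testable* with respect to a class $Q$ if for every $\epsilon>0$ there is a set of at most $m$ points, none on $\partial q$, such that every consistent $p\in Q$ has error at most $\epsilon$. It is *strongly $m$-testable* if the points can be chosen so that every consistent $p\in Q$ is *$\epsilon$-close* to $q$, meaning that $p\triangle q$ lies within distance $\epsilon$ of $\partial q$.

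Since $\partial q$ is compact and has volume zero, strong testability implies testability. All our upper bounds hold in the strong sense. The strong condition is first-order, so for algebraic input the points can be computed by quantifier elimination.

A *semialgebraic class* is a family of solids $Q=\{q_\theta:\theta\in\Theta\}$ for which $\{(x,\theta):x\in q_\theta\}$ is semialgebraic. By semialgebraic choice we may assume that distinct parameters give distinct solids. Then $\kappa=\dim\Theta$ is the number of *degrees of freedom*. We use standard facts about semialgebraic sets from [BCR98, vdD98].

Write $Z(g)$ for the real zero set of a polynomial $g$. A *wall* of a solid $p$ is an irreducible real polynomial $h$, taken up to a scalar, with $\dim(Z(h)\cap\partial p)=d-1$. The common zeros of two coprime polynomials have dimension at most $d-2$, so a polynomial that vanishes on a $(d-1)$-dimensional subset of $Z(h)$ is divisible by $h$. Since some nonzero polynomial vanishes on $\partial p$, there are finitely many walls, and their zero sets cover $\partial p$ apart from a set of dimension at most $d-2$.

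**Lemma 1.** Let $g$ be a nonzero polynomial. All walls of a solid $p$ divide $g$ if and only if $\partial p\subseteq Z(g)$. Only finitely many solids have this property.

**Proof.** If $\partial p\subseteq Z(g)$, the walls divide $g$ by the remark above. Conversely, suppose that they divide $g$, and let $C$ be one of the finitely many components of $E^d\setminus Z(g)$. Then $C\cap\partial p$ has dimension at most $d-2$, so $C\setminus\partial p$ is connected. As $p$ is the closure of its interior, $C$ is contained in $p$ or disjoint from it. Thus $p$ is the closure of a union of components, and $\partial p\subseteq Z(g)$. Lemma 1 □

Let $\mathcal A$ be a finite family of solids. A set of points *isolates* $p$ in $\mathcal A$ if it avoids the boundaries of all members of $\mathcal A$ and no other member is consistent with $p$ on it.

We build such sets in steps, and call a member *live* if it agrees with all labels chosen so far. New points are always labeled according to some live member. When only one member is live, the points isolate it. We use two kinds of steps.

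*Pinning.* Let $p$ be live and $x\in\partial p$. Take a ball about $x$ that misses the boundary of every member whose boundary does not contain $x$. In this ball choose one point inside $p$ and one outside, both off all boundaries. Then $p$ stays live, and every live member has $x$ on its boundary. To pin a wall $h$ of $p$, pin a point of $Z(h)\cap\partial p$ that lies in none of the sets $Z(h)\cap\partial p'$, $p'\in\mathcal A$, of dimension at most $d-2$. Afterwards $h$ is a wall of every live member.

*Halving.* If several members are live, choose a point off all boundaries at which they disagree, and give it the less common label. Repeating this reduces $\lambda$ live members to one with at most $\log_2\lambda$ points.

## 3 Generic Shapes

A semialgebraic class may contain untestable objects. Among unions of two discs, a single disc is not testable, since a large second disc can be placed beyond all the test points. We show that such objects are exceptional. The dimension count resembles those used to identify parameters from real-valued measurements [Son02].

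**Theorem 1.** Let $Q$ be a semialgebraic class of solids in $E^d$ with $\kappa$ degrees of freedom. There is a constant $m$, depending on $Q$, such that every object outside a semialgebraic subclass of dimension less than $\kappa$ is strongly $m$-testable with respect to all of $Q$.

**Proof.** Fix a countable real closed field $K_0\subset\mathbb R$ over which $Q$ is defined. For a real tuple $a$ and a countable field $K\subset\mathbb R$, let $\mathrm{rk}(a/K)$ be the transcendence degree of $K(a)$ over $K$, and let $\mathrm{rk}(a)=\mathrm{rk}(a/K_0)$. The dimension of a semialgebraic set defined over $K$ is the largest value of $\mathrm{rk}(a/K)$ on it. A point of a set defined over $K_0$ is *generic* if $\mathrm{rk}(a)$ attains this value.

We use Hardt's theorem [BCR98, Theorem 9.3.2]. The target of a continuous semialgebraic map splits into finitely many semialgebraic pieces, over each of which the map is topologically a product, compatibly with any given semialgebraic subset. For data defined over $K_0$, the pieces can be defined over $K_0$. The piece containing a generic point is then a neighborhood of that point, because the frontiers of the pieces have lower dimension.

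**Claim 1a.** If $\theta\in\Theta$ is generic and $\epsilon>0$, then $q_{\theta'}$ is $\epsilon$-close to $q_\theta$ for all $\theta'\in\Theta$ near $\theta$.

**Proof.** Apply Hardt's theorem to the projection $E^d\times\Theta\to\Theta$. For $\theta'$ near $\theta$ we obtain homeomorphisms $\phi_{\theta'}$ of $E^d$ that carry $q_\theta$ onto $q_{\theta'}$, with $\phi_\theta$ the identity. They and their inverses are jointly continuous in the point and in $\theta'$.

By compactness, $\phi_{\theta'}(\partial q_\theta)$ stays within $\epsilon$ of $\partial q_\theta$ for all $\theta'$ in a connected neighborhood of $\theta$. If $x$ is farther than $\epsilon$ from $\partial q_\theta$, the points $\phi_{\theta'}^{-1}(x)$ therefore form a connected set that misses $\partial q_\theta$. Hence all these solids give $x$ the same label. Claim 1a □

For $y=(y_1,\dots,y_\kappa)\in E^{\kappa d}$, let
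$$A(y)=\{\theta\in\Theta: y_1,\dots,y_\kappa\in\partial q_\theta\}.$$
We identify this set with the corresponding family of solids.

**Claim 1b.** There is an $N$ such that, for generic $y$, the set $A(y)$ has at most $N$ elements, all generic. For $y'$ near $y$, the elements of $A(y')$ are the values of $|A(y)|$ continuous functions of $y'$.

**Proof.** If $\theta\in A(y)$, then
$$\kappa d\le \mathrm{rk}(\theta,y)\le \mathrm{rk}(\theta)+\kappa(d-1)\le\kappa d.$$
Thus $\theta$ is generic, and it is algebraic over $K_0(y)$. So the semialgebraic set $A(y)$ is finite. The other assertions follow from Hardt's theorem for the projection of $\{(\theta,y):\theta\in A(y)\}$ to $E^{\kappa d}$. Claim 1b □

**Claim 1c.** Every generic $\theta$ belongs to $A(y)$ for some generic $y$.

**Proof.** Suppose that $j<\kappa$ and that we have chosen $y_1,\dots,y_j\in\partial q_\theta$ with $\mathrm{rk}(y_1,\dots,y_j)=jd$ and $\mathrm{rk}(\theta/K)=\kappa-j$, where $K=K_0(y_1,\dots,y_j)$. For each wall $h$ of $q_\theta$, choose $z_h\in Z(h)\cap\partial q_\theta$ of transcendence degree $d-1$ over the field generated by $K$, $\theta$ and the coefficients of $h$. Then $\mathrm{rk}(z_h/K(\theta))=d-1$.

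Suppose that each $z_h$ is a zero of a nonzero polynomial $g_h$ over $K$. Then $Z(g_h)\cap Z(h)$ has dimension $d-1$, so $h$ divides $g_h$. Put $g=\prod g_h$. By Lemma 1, the set $\{\theta':\partial q_{\theta'}\subseteq Z(g)\}$ is finite and contains $\theta$. It is defined over $K$, which contradicts $\mathrm{rk}(\theta/K)>0$.

Hence $\mathrm{rk}(z_h/K)=d$ for some $h$. Take $y_{j+1}=z_h$. Additivity of transcendence degree gives $\mathrm{rk}(\theta/K(y_{j+1}))=(\kappa-j)+(d-1)-d$, and the induction continues. Claim 1c □

**Claim 1d.** If $y$ is generic and $j$ points isolate $q_\theta$ in $A(y)$, then $q_\theta$ is strongly $(2\kappa+j)$-testable with respect to $Q$.

**Proof.** Fix $\epsilon>0$. By Claims 1a and 1b, each $a\in A(y)$ has a neighborhood $U_a$ whose solids label the $j$ points as $q_a$ does. We may also require that the solids of $U_\theta$ be $\epsilon$-close to $q_\theta$. By Claim 1b there are balls $B_i$ about the $y_i$ such that $A(y')\subseteq\bigcup_a U_a$ whenever $y'\in\prod B_i$.

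In each $B_i$ add one interior point and one exterior point of $q_\theta$. A consistent solid has a boundary point in each $B_i$, so its parameter lies in some $U_a$. The $j$ isolating points force $a=\theta$. Claim 1d □

Any member of $A(y)$ can be isolated by $N-1$ points. So every generic object is strongly $m$-testable, with $m=2\kappa+N-1$. The parameters for which this fails form a semialgebraic set defined over $K_0$. This set contains no generic point of $\Theta$, so its dimension is less than $\kappa$. Theorem 1 □

## 4 Finite Sets of Rotations

A finite set of real numbers contains no nontrivial translate of the pair formed by its two extreme elements. We need a substitute for this fact in the rotation group. A *circle group* is the group of all rotations about one axis.

**Theorem 2.** There is an absolute constant $m_0$ such that every finite nonempty set $A\subset SO(3)$ has a subset $T$, with $|T|\le m_0$, for which $\{g\in SO(3):gT\subseteq A\}$ is covered by at most $\binom{120}{2}$ left cosets of circle groups.

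We choose $T$ to be as widely dispersed as possible in an arithmetic sense. If $A$ contained many unrelated translates of $T$, then mixing them would give a more dispersed tuple. We first describe the space in which dispersion is measured.

Let $K$ be a number field containing $\sqrt{-1}$. For each place $v$, let $|\cdot|_v$ extend the usual or a $p$-adic absolute value of $\mathbb Q$, and put $n_v=[K_v:\mathbb Q_v]/[K:\mathbb Q]$. The weights of the infinite places sum to 1. The product formula says that $\sum n_v\ln|x|_v=0$ for $x\ne0$. Let $\|z\|_v$ be the operator norm of a matrix $z$; at a finite place this is the largest absolute value of an entry.

The group $GL_2(K_v)$ acts by isometries on a space $X_v$, which is the Bruhat–Tits tree [Ser80] for finite $v$ and hyperbolic 3-space for infinite $v$. With the usual base point $o_v$, scale the metric so that
$$d_v(o_v,zo_v)=\ln\bigl(\|z\|_v^2/|\det z|_v\bigr).$$
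In this section a *point* is a family $x=(x_v)$ with $x_v\in GL_2(K_v)o_v$ and $x_v=o_v$ for all but finitely many $v$. The group $SL_2(K)$ acts on points and preserves $\mathrm{dist}(x,y)=\sum n_vd_v(x_v,y_v)$.

Let $\tau_v(g)=\lim_n d_v(o_v,g^no_v)/n$ and $\tau=\sum n_v\tau_v$. Then $\mathrm{dist}(x,g^nx)\ge n\tau(g)$ for all points $x$ and all $n\ge1$.

A *cut* is an edge of one of the trees or a geodesic plane in one of the hyperbolic spaces. Each cut has two sides. We use three known results.

* **Crofton formula** [Rob98]. There is an invariant measure on the cuts of $X_v$ under which the cuts separating $x_v$ from $y_v$ have measure $d_v(x_v,y_v)$. For a tree it is edge length. The cuts through a given $x_v$ have measure zero. We combine these measures with the weights $n_v$.
* **Joint displacement** [BF21]. If $W$ is a finite set of isometries of $X_v$ containing the identity, then $\inf_{x\in X_v}\max_{w\in W}d_v(x,wx)\le\max_{w\in W^2}\tau_v(w)+C_1$. Here $C_1$ is an absolute constant, and it can be omitted for trees.
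* **Height gap** [Bre11]. There is an absolute constant $\epsilon_0>0$ such that, if a finite set $S\subset SL_2(K)$ generates a group that is not virtually solvable, then
$$\lim_{n\to\infty}\frac1n\sum_v n_v\ln\max_{w\in S^n}\|w\|_v\ge\epsilon_0.$$

**Proof of Theorem 2.** Lift $A$ to the unit quaternions $SU(2)\subset SL_2(\mathbb C)$. For three matrices in $SL_2(\mathbb C)$ put
$$\Delta(g_1,g_2,g_3)=\det(\alpha\beta-\beta\alpha),\qquad \alpha=g_1^{-1}g_2,\quad\beta=g_1^{-1}g_3.$$
Let $a=121$. Call $g_1,\dots,g_a$ *spread* if $\Delta(g_i,g_j,g_l)\neq0$ for all distinct $i,j,l$. We will prove:

$(*)$ There is a tuple $T\in A^{m_0}$ for which no spread sequence has $g_iT\subseteq A$ for all $i$.

This implies the theorem. For unit quaternions, $\Delta=0$ exactly when $\alpha$ and $\beta$ commute, that is, when $g_1,g_2,g_3$ are linearly dependent over $\mathbb R$. Among the $g$ with $gT\subseteq A$, take a maximal set in which any three or fewer elements are independent. By $(*)$ it has at most 120 elements, and every other such $g$ is in the span of at most two of them. The unit quaternions in a 2-dimensional subspace project onto a left coset of a circle group.

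It is enough to prove $(*)$ for finite subsets of $SL_2(K)$, with $K$ a number field. To see this, consider the $\mathbb Q$-algebra generated by the entries of $A$ and the reciprocals of the nonzero values of $\Delta$ on triples from $AA^{-1}$. By the Nullstellensatz it has a homomorphism to a number field. Any $g$ with $gT\subseteq A$ lies in $AA^{-1}$, and spread sequences in $AA^{-1}$ stay spread under the homomorphism. So any lift of a tuple satisfying $(*)$ for the image of $A$ satisfies $(*)$ for $A$.

Assume now that $A\subset SL_2(K)$, with $\sqrt{-1}\in K$. Fix integers $k\ge(C_1+1)/\epsilon_0$ and $L>1024k^2a^{2k+3}$, and set $b=aL^2$ and $m_0=ab$.

Define $f$ on $[0,1]$ by $f(0)=0$ and
$$f'(t)=\begin{cases}1/4,&t\le1/4,\\ 1/2-t,&1/4\le t\le3/4,\\ -1/4,&t\ge3/4.\end{cases}$$
Then $f(t)=f(1-t)$. Since $f$ is concave and $f'$ is 1-Lipschitz,
$$\tfrac12\bigl(f'(s)-f'(t)\bigr)^2\le f(t)+f'(t)(s-t)-f(s)\le\tfrac12(s-t)^2.\tag{1}$$

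For a finitely supported probability measure $\mu$ on points, let $\mu(e)$ be its mass on one side of the cut $e$. The *dispersion*
$$\Phi(\mu)=\int f(\mu(e))\,de$$
is finite, independent of the choice of sides, and invariant under $SL_2(K)$.

Choose $T=(t_1,\dots,t_{m_0})\in A^{m_0}$ to maximize the dispersion of the uniform measure $\mu$ on $t_1o,\dots,t_{m_0}o$, counted with multiplicity. Suppose that $g_1,\dots,g_a$ is spread and that $g_iT\subseteq A$ for all $i$. Replacing $T$ by $g_1T$ and $g_i$ by $g_ig_1^{-1}$, we may assume $g_1=1$. Let $W$ be the set of products of $k$ of the $g_i$, with repetitions allowed. It contains every $g_i$.

**Claim 2a.** There is a point $c$ such that the numbers $r_v=\max_{w\in W}d_v(c_v,wc_v)$ and $r=\sum n_vr_v$ satisfy
$$2\le r\le 2\sum_{w\in W^2}\tau(w).$$

**Proof.** Put $\lambda_v=\max_{w\in W^2}\tau_v(w)$. At an infinite place, the displacement theorem gives $c_v$ with $r_v\le\lambda_v+C_1+1$.

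At a finite place, take a vertex nearest to an almost optimal position. Its displacement exceeds $\lambda_v$ by less than two edges. For $SL_2(K_v)$, vertex displacements and translation lengths are even numbers of edges, so in fact $r_v\le\lambda_v$. At all but finitely many places $W$ fixes $o_v$, and there we take $c_v=o_v$. Hence
$$r\le\sum_{w\in W^2}\tau(w)+C_1+1.$$

A virtually solvable subgroup of $SL_2(\mathbb C)$ either has order at most 120 or has a subgroup of index at most 2 with a common eigenvector. The $g_i$ are 121 distinct matrices. If three of them lay in one coset of a subgroup with a common eigenvector, their $\Delta$ would vanish. So the height gap applies to $S=\{g_1,\dots,g_a\}$.

Each $w\in S^{kn}$ satisfies $2\ln\|w\|_v\le nr_v+2d_v(o_v,c_v)$. It follows that $r\ge2k\epsilon_0\ge2(C_1+1)$, which gives both inequalities. Claim 2a □

The next claim says that translates of a point move away from $c$ in different directions, however distant the point is. This use of the product formula is in the spirit of Breuillard's work on free subgroups [Bre08].

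**Claim 2b.** For every point $x$, the cuts that separate $c$ from at least three of $g_1x,\dots,g_ax$ have measure at most $B=a^3r$.

**Proof.** Fix distinct indices $i,j,l$, and put $\alpha=g_i^{-1}g_j$ and $\beta=g_i^{-1}g_l$. Let $\ell_v$ be the measure in $X_v$ of the cuts that separate $c_v$ from all of $g_ix_v$, $g_jx_v$ and $g_lx_v$.

Conjugation in $GL_2(K_v)$ does not change $\Delta$. We may therefore assume that $c_v=o_v$ and that $x_v=zo_v$, where $z=\mathrm{diag}(1,s)$ and $0<|s|_v\le1$. The three matrices and their inverses now have norm at most $e^{r_v/2}$.

The cuts that separate $o_v$ from both $g_ix_v$ and $g_jx_v$ have measure
$$\tfrac12\bigl(d_v(o_v,g_ix_v)+d_v(o_v,g_jx_v)-d_v(g_ix_v,g_jx_v)\bigr)=\ln\frac{\|g_iz\|_v\,\|g_jz\|_v}{|s|_v\,\|z^{-1}\alpha z\|_v}.$$
This is at least $\ell_v$. The lower left entry of $z^{-1}\alpha z$ is $\alpha_{21}/s$, so $|\alpha_{21}|_v\le e^{r_v-\ell_v}$. The same holds for $\beta_{21}$. All entries of $\alpha$ and $\beta$ have absolute value at most $e^{r_v}$.

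Now $\det(\alpha\beta-\beta\alpha)$ is a form of degree 4 in these entries, with integer coefficients whose absolute values sum to at most 32. It vanishes when $\alpha_{21}=\beta_{21}=0$, so each of its monomials contains $\alpha_{21}$ or $\beta_{21}$. Therefore $|\Delta|_v\le e^{4r_v-\ell_v}$, with an extra factor 32 at infinite places.

Since $\Delta\neq0$, the product formula gives $\sum n_v\ell_v\le4r+\ln32\le6r$. There are at most $a^3/6$ triples. Claim 2b □

Let $\nu=\frac1a\sum_i g_i\mu$. From now on, masses are taken on the side of each cut that does not contain $c$. Let $Y_e(x)$ be the fraction of the points $g_1x,\dots,g_ax$ on that side of $e$, and put $\pi_e=\mu\{x:Y_e(x)>1/8\}$. Claim 2b and the definitions give
$$\int\pi_e\,de\le B,\qquad \nu(e)\le\tfrac18+\pi_e.\tag{2}$$

**Claim 2c.** $\Phi(\nu)-\Phi(\mu)\le B/b$.

**Proof.** We approximate $\nu$ by a random sample, as in Maurey's empirical method. Draw $b$ entries of $T$ independently and uniformly, and multiply each on the left by all of the $g_i$. This gives a tuple in $A^{m_0}$, whose measure $\mu'$ satisfies $\Phi(\mu')\le\Phi(\mu)$ by the choice of $T$. The mass $\mu'(e)$ is an average of $b$ independent values of $Y_e$, and its expectation is $\nu(e)$. By (2), it suffices to show that
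$$f(\nu(e))-\mathbb E f(\mu'(e))\le\pi_e/b.$$

If $\pi_e>1/8$, then (1) bounds the left side by $\frac12\mathrm{Var}\,\mu'(e)\le1/(8b)$.

If $\pi_e\le1/8$, then $\nu(e)\le1/4$, so $f(\nu(e))=\mathbb E\mu'(e)/4$. Also $f(s)\ge s/4-\frac12(s-\frac14)_+^2$ for all $s$. Let $\pi'$ be the fraction of draws with $Y_e>1/8$. Since $\mu'(e)\le\frac18+\pi'$, we have $(\mu'(e)-\frac14)_+\le|\pi'-\pi_e|$. So the left side is at most $\frac12\mathrm{Var}\,\pi'\le\pi_e/(2b)$. Claim 2c □

We now use the strict concavity of $f$ on the middle interval. Define an invariant pseudometric on measures by
$$\rho(\mu_1,\mu_2)^2=\int\bigl(f'(\mu_1(e))-f'(\mu_2(e))\bigr)^2de.$$
For point masses, $\rho(\delta_x,\delta_y)^2=\mathrm{dist}(x,y)/4$.

Apply the left inequality in (1) with $t=\nu(e)$ and $s=(g_i\mu)(e)$, average over $i$, and integrate. The linear terms cancel and $\Phi(g_i\mu)=\Phi(\mu)$, so
$$\frac1{2a}\sum_i\rho(g_i\mu,\nu)^2\le\Phi(\nu)-\Phi(\mu)\le\frac Bb .$$
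Thus $\rho(g_i\mu,\nu)\le\sqrt{2B}/L$ for every $i$.

The integrand in $\rho(\nu,\delta_c)^2$ is at most $1/4$. By (2) it vanishes unless $\pi_e>1/8$, and such cuts have measure at most $8B$. Hence $\rho(\nu,\delta_c)\le\sqrt{2B}$. Since $g_1=1$, we obtain
$$\rho(\mu,\delta_c)\le2\sqrt{2B},\qquad \rho(g_i\mu,\mu)\le2\sqrt{2B}/L.$$

If $w\in W^2$, then $w^L$ is a product of $2kL$ of the $g_i$. The triangle inequality gives $\rho(\delta_c,w^L\delta_c)\le(4k+4)\sqrt{2B}\le8k\sqrt{2B}$. Therefore
$$L\tau(w)\le\mathrm{dist}(c,w^Lc)\le512k^2B.$$
As $|W^2|\le a^{2k}$, Claim 2a yields $r\le1024k^2a^{2k+3}r/L<r$. This contradiction proves $(*)$. Theorem 2 □

## 5 General Shapes in Arbitrary Position

Let $G$ be the 7-dimensional group of similarities of $E^3$, with reflections allowed. For a solid $q$, let $m(q)$ be the least $m$ such that $q$ is $m$-testable with respect to the class $Gq$ of its copies.

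For a finite group $C$ of rotations about one axis, consider the least number of points that isolate $q$ in the finite family $Cq$. Let $t(q)$ be the supremum of this number over all axes and all such $C$.

**Theorem 3.** There are an absolute constant $c_0$ and a function $c_1(D)$ such that the following hold for every solid $q$ in $E^3$.

(a) $t(q)\le m(q)\le c_0\,(t(q)+1)$.

(b) If a nonzero polynomial of degree at most $n$ vanishes on $\partial q$, then $m(q)\le\log_2n+c_0$. In particular, this holds for polyhedra with $n$ faces.

(c) If $\partial q$ is covered by the zero sets of finitely many nonzero polynomials with rational coefficients, each of degree at most $D$, then $m(q)\le c_1(D)$. In particular, $m(q)\le c_1(1)$ for polyhedra with rational vertices.

(d) If $q$ is an orthogonal polyhedron, with arbitrary real coordinates, then $m(q)\le107$.

**Proof.** We begin with the lower bound in (a). Fix $C$, and let $T$ be a test set for an $\epsilon$ smaller than the error of every other member of $Cq$. Choose a small vector $v$ such that $T-v$ avoids the boundaries of all members of $Cq$. If $v$ is small enough, then $q$ labels $T-v$ as it labels $T$, and $p+v$ has error greater than $\epsilon$ for each $p\in Cq\setminus\{q\}$. Each such $p+v$ is inconsistent with $q$ on $T$. Hence $T-v$ isolates $q$ in $Cq$.

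For the upper bounds, note that $Gq$ is a semialgebraic class with $\kappa\le7$, and that similarities preserve strong testability. Apply Claims 1b–1d to a generic copy, and then carry that copy to $q$ by a similarity. We obtain points $y_1,\dots,y_\kappa\in\partial q$ with two properties:

* The family $\mathcal A$ of copies that have every $y_j$ on their boundary is finite.
* If $s$ points isolate *any* member of $\mathcal A$, then that member is strongly $(14+s)$-testable, and hence so is $q$.

It remains to reduce $\mathcal A$ to one live member.

Call $z\in G$ a *frame* if $zy_j\in\partial q$ for all $j$, that is, if $z^{-1}q\in\mathcal A$. The symmetry group $S$ of $q$ is a compact group of isometries, and the set $F$ of frames is a finite union of cosets $Sz$.

Let $U\subseteq F$ be the set of $u$ for which $u^{-1}q$ is live. While $q$ is live, we can *pin a frame* $z$ by pinning $zy_1,\dots,zy_\kappa$. This costs at most 14 points, keeps $q$ live, and ensures that $uz\in F$ for all $u\in U$.

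**Claim 3a.** After at most six frames are pinned, every $u\in U$ is an isometry that fixes a common point $o$.

**Proof.** Pin a frame of largest ratio and one of smallest ratio. Each $u\in U$ then has ratio at most 1 and at least 1.

Let $B$ be the smallest ball containing the compact set $\{z(0):z\in F\}$. It is also the smallest ball containing some four or fewer of these points. Pin the corresponding frames. Each $u\in U$ maps these points into $B$. The smallest ball containing their images is $uB$, and it is unique, so $uB=B$. Let $o$ be the center of $B$. Claim 3a □

Part (d) follows at once. Pin two perpendicular walls of $q$. The linear part of each $u\in U$ is then a signed permutation matrix, so at most 48 members are live. Halving finishes with 5 points, for a total of $14+84+4+5=107$.

**Claim 3b.** If $S$ is infinite, then at most 16 more points isolate a member.

**Proof.** The group $S$ fixes $o$, so its identity component $S^\circ$ is either the group of all rotations about $o$ or a circle group. In the first case $q$ is the only live member.

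In the second case, suppose that $u\in U$ does not preserve the axis of $S^\circ$. The elements $u\sigma$, for $\sigma\in S^\circ$, lie in distinct cosets $S^\circ u\sigma$. So only finitely many of them are frames. There are finitely many live members, so pinning one suitable frame $\sigma\in S^\circ$ removes all members of this kind. The group $S^\circ$ has index 4 among the isometries that preserve its axis and fix $o$. Thus at most four members remain, and halving uses two points. Claim 3b □

We may now assume that $S$, and hence $F$, is finite.

**Claim 3c.** Under the hypothesis of (c), after at most seven walls of $q$ are pinned, the matrix entries of every $u\in U$ are algebraic numbers of degree bounded in terms of $D$.

**Proof.** For a wall $h$, let $G_h$ be the group of $u\in G$ for which $h\circ u$ is proportional to $h$. By Lemma 1 and the finiteness of $S$, the intersection of all the $G_h$ is finite. Choose walls one at a time so that each lowers the dimension of the intersection. This gives at most seven walls $h_j$ for which $\bigcap G_{h_j}$ is finite. Pin them.

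For each $u\in U$ there are now walls $h'_j$ of $q$ such that $h'_j\circ u$ is proportional to $h_j$. For given $h'_j$, the solutions $u$ form a coset of $\bigcap G_{h_j}$, and hence a finite set.

Every wall divides a rational polynomial of degree at most $D$. When scaled to have leading coefficient 1, it therefore has at most $2^D$ conjugates. So our finite set is defined by a formula of bounded size with coefficients in a number field of bounded degree. By quantifier elimination, each entry of $u$ is a root of a nonzero polynomial of bounded degree over that field. Claim 3c □

In case (c), we pin these walls before continuing.

**Claim 3d.** After an absolute constant number of further points, $U$ is covered by at most $M=2\binom{120}2$ left cosets of circle groups, and $u^{-1}u'$ has finite order whenever $u,u'\in U$ lie in the same one of these cosets.

**Proof.** The linear part of $z\in G$ is a nonzero real multiple of a unique rotation $R(z)$, and $R$ is a homomorphism. Apply Theorem 2 to $R(F)$, and pin one frame above each element of the resulting set $T$. Each $u\in U$ then satisfies $R(u)T\subseteq R(F)$. With $o$ as origin we have $u=\pm R(u)$. This gives the $M$ cosets.

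We treat the cosets one at a time, skipping any that no longer meets $U$. From here on, $q$ need not stay live. Write the current coset as $uH$ with $u\in U$, and let $p=u^{-1}q$. The members that arise from this coset have the form $hp$ with $h\in H$. The set
$$P=\{z\in H: zy_j\in\partial p\text{ for all }j\}$$
is finite and contains the identity.

The quotient of $H$ by its torsion subgroup is a torsion-free abelian group, so it has a translation-invariant total order. Choose $z_+,z_-\in P$ with largest and smallest images in this order, and pin the points $z_\pm y_j$ of $\partial p$.

If $hp$ remains live, then $h^{-1}z_+$ and $h^{-1}z_-$ belong to $P$. The image of $h$ is therefore both nonnegative and nonpositive, so $h$ has finite order. Each coset costs at most 28 points. Claim 3d □

We can now finish the three remaining cases.

For (a), the live members from one coset lie in a family $Cp$, where $p$ is any one of them and $C$ is a finite subgroup of a circle group. Since $p$ is similar to $q$, at most $t(q)$ points isolate $p$ in $Cp$. A small perturbation moves these points off the boundaries of all members of $\mathcal A$. Treating the cosets in turn leaves at most $M$ live members, and halving finishes.

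For (b), consider a coset with circle group $H$ and live member $p$. Let $g$ be a nonzero polynomial of degree at most $n$ that vanishes on $\partial p$. The family $Hp$ is infinite, so by Lemma 1 there is an $x\in\partial p$ whose orbit $Hx$ is not contained in $Z(g)$. This orbit is a circle, and it meets $Z(g)$ in at most $2n$ points. Pin $x$. If $hp$ is live, then $h^{-1}x\in Z(g)$, so at most $2n$ members from this coset remain. When all cosets have been treated, halving needs at most $\log_2(2nM)$ points.

For (c), let $u,u'\in U$ lie in the same coset, and let $N$ be the order of the rotation $u^{-1}u'$. If $N\ge3$, its trace has degree $\varphi(N)/2$ over $\mathbb Q$, where $\varphi$ is Euler's function. By Claim 3c, $N$ is bounded in terms of $D$. A circle group has a bounded number of elements of bounded order. So the number of live members is bounded in terms of $D$, and halving finishes. Theorem 3 □

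The bound in (b) is sharp up to the additive constant, and rationality cannot be dropped from (c). The example uses a maximal-length shift register sequence [Gol67].

**Theorem 4.** For every $n\ge8$ there is a convex polyhedron $q$ in $E^3$ with at most $n$ faces and $m(q)\ge\lfloor\log_2n\rfloor-2$.

**Proof.** Let $r=\lfloor\log_2n\rfloor-1$ and $N=2^r-1$, and let $\alpha$ generate the multiplicative group of $\mathbb F_{2^r}$. Number the sides of a regular $N$-gon cyclically. For a nonzero linear map $\lambda:\mathbb F_{2^r}\to\mathbb F_2$, attach a copy of a fixed, very flat isosceles triangle to side $i$ whenever $\lambda(\alpha^i)=1$. Let $q_\lambda$ be the prism of height 1 over this convex polygon. It has $N+2^{r-1}+2\le n$ faces.

Rotation through $2\pi j/N$ replaces $\lambda(x)$ by $\lambda(\alpha^{-j}x)$. These are all the nonzero linear maps, so the $N$ distinct solids $q_\lambda$ are congruent.

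The label of a test point imposes at most one linear equation on $\lambda$. Hence $r-2$ points, labeled according to $q_\lambda$, leave at least four solutions, and one of them differs from both $0$ and $\lambda$. The corresponding copy is consistent, and its error is at least the area of one triangle. For smaller $\epsilon$, at least $r-1$ points are needed. Theorem 4 □

## 6 Conclusion

The placement and scale of any semialgebraic solid in $E^3$ can be verified, among its similar copies, with a number of exact probes that does not depend on the tolerance. This number is large only when the solid is hard to distinguish from its images under a finite cyclic group of rotations. That cannot happen for rational models of bounded degree.

Several questions remain. The constant for rational polyhedra comes from the height gap and is enormous; its true value may be small. We have not bounded the precision with which the probes must be placed, and rational approximations to the prisms of Theorem 4 suggest a tradeoff between precision and the number of probes. Finally, Theorem 2 depends on trees and hyperbolic space. We do not know whether rational polyhedra can be tested with a bounded number of points in higher dimensions, or against all their affine images.
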